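# The Exact Complexity of Lagrangian and Augmented Lagrangian Decomposition for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's alternating minimization algorithm solves a linearly constrained two-block monotone inclusion, one block of which is strongly monotone. It treats that block by an ordinary Lagrangian step, whereas the alternating direction method of multipliers uses an augmented step. We determine the exact worst-case value of each kind of step. Let $\sigma$ be the modulus of strong monotonicity, $L$ a bound on the norm of the block's constraint matrix, and $D$ a bound on the initial multiplier error. Over all deterministic methods that take $N$ Lagrangian and $K$ augmented steps, and with the dimension unrestricted, the least worst-case error in that block is

$$\frac{LD}{2\sigma(\sqrt N+K)}.$$

Thus the $O(1/N)$ acceleration known for convex programs does not extend to variational inequalities, or even to quadratic saddle point problems. Tseng's iteration, run at the endpoint of its stepsize range and suitably averaged, is exactly optimal for $K=0$. We also find the exact minimax error, and an algorithm attaining it, when the penalties obey arbitrary prescribed bounds and when the dual operator of the second block is strongly monotone. When the dual operator of the first block is strongly monotone too, we find the optimal linear rate of Lagrangian steps to first order in the moduli.

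KEY WORDS: maximal monotone operator, alternating minimization, augmented Lagrangian, oracle complexity

## 1. Introduction

Multiplier methods decompose a large problem by pricing the constraints that tie its parts together. A model problem is to find $(x^*,z^*,p^*)$ satisfying

$$A^Tp^*\in F(x^*),\qquad B^Tp^*\in G(z^*),\qquad Ax^*+Bz^*=b. \tag{1.1}$$

Here $F$ and $G$ are maximal monotone operators on $\Re^n$ and $\Re^m$, $A$ is an $r\times n$ matrix with $\|A\|\le L$, $B$ is an $r\times m$ matrix, and $b\in\Re^r$. We suppose that $F$ is strongly monotone with modulus $\sigma$, so $x^*$ is unique. If $F$ and $G$ are subdifferentials, (1.1) is the optimality system of a separable convex program. In general it also covers saddle point problems and separable variational inequalities.

The usual methods for (1.1) are built from two operations. An *$x$-step with penalty $\rho\ge0$* takes a vector $u\in\Re^n$ and returns the unique $x$ with

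$$u\in F(x)+\rho A^TAx. \tag{1.2}$$

We call it a *Lagrangian step* if $\rho=0$, and an *augmented step* if $\rho$ may be chosen freely. A *$z$-step with penalty $c>0$* takes $v\in\Re^r$ and returns $(z,q)$ with

$$B^Tq\in G(z),\qquad q=v+c(b-Bz). \tag{1.3}$$

The alternating direction method of multipliers uses a positive penalty in both operations. Tseng [16], building on Gabay [7] and on Han and Lou [9], showed that the first penalty can be dropped. This is attractive because $A^TA$ couples variables that $F$ may leave separate.

For convex programs, dropping this penalty is compatible with acceleration. The methods of Beck and Teboulle [1] and of Goldstein et al. [8] approximate $x^*$ to within $O(1/N)$ after $N$ Lagrangian steps. For monotone operators, the same order is known when $A=I$ and the resolvent parameters may vary without restriction; see Davis and Yin [6], who extend a scheme of Chambolle and Pock [3]. Moreover, Halpern's iteration reduces the constraint residual at the rate $O(1/N)$ with Lagrangian steps alone [10, 11]. One might therefore hope for an accelerated form of Tseng's algorithm that finds $x^*$ at this rate for all problems (1.1).

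We show that there is no such deterministic method. With $N$ Lagrangian steps and $K$ augmented steps, the least error in $x$ that can be guaranteed in all dimensions is exactly

$$\frac{LD}{2\sigma(\sqrt N+K)}, \tag{1.4}$$

where $D$ bounds the distance from the starting multiplier to $p^*$. So $K$ augmented steps achieve precisely what $K^2$ Lagrangian steps do. The lower bound allows the method to know $G$ completely, and to choose its inputs, its penalties and the order of its steps adaptively. The matching algorithm needs only one $z$-step per $x$-step. Formula (1.4) is a case of a scalar recursion that gives the minimax error for any prescribed bounds on the penalties and any modulus of $BG^{-1}B^T$.

Two earlier lower bounds are closest to ours. Park and Ryu [14] found the exact complexity of reducing the fixed-point residual of a nonexpansive or contractive map. For $K=0$ our example is a relative of their shift operator, but the quantity to be estimated is different, and its optimal order is $N^{-1/2}$ rather than $N^{-1}$. Chari, Jang, Ryu and Açıkmeşe [4] gave an accelerated Douglas–Rachford method for two resolvents with unrestricted parameters, and proved its order and leading constant optimal. The case $N=0$ of (1.4) should be regarded as a version of their result, and in that case our algorithm is close in spirit to theirs. To our knowledge, neither the gap between the two kinds of step nor the exact error under restricted penalties was known. Convergence rates for particular algorithms, in several cases tight, are given in [2, 5, 17]. As in [14], we handle arbitrary deterministic methods with Nemirovsky's device [13] of choosing the basis of the example while the method runs.

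In §2 we give the algorithm and the general result, which is proved in the two appendices. In §3 we solve the recursion and obtain (1.4). In §4 we show that Tseng's own iteration is optimal among Lagrangian methods, and in §5 we examine how far his linear rate can be improved. In §6 we transfer the lower bounds to saddle point problems.

All norms are Euclidean, and $\|A\|$ is the induced matrix norm. An operator has *modulus* $\sigma$ if $\langle u-u',x-x'\rangle\ge\sigma\|x-x'\|^2$ for all pairs $(x,u)$ and $(x',u')$ in its graph. We do not require $\sigma$ to be the largest such number. The two dual operators are denoted by

$$\Pi=AF^{-1}A^T,\qquad \Psi=BG^{-1}B^T.$$

A hat marks the difference between a quantity and its value at a fixed solution, for example $\hat p=p-p^*$.

## 2. An Optimal Splitting Algorithm for Prescribed Penalty Bounds

Dividing $F,G$ by $\sigma$ and $A,B,b$ by $L$, we may take $\sigma=L=1$. Adding constants to $F$ and $G$, we may take the starting multiplier to be zero. We fix $D>0$ and $\eta\ge0$ and work under the following assumption.

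**Assumption A:**

(a) $F$ is maximal monotone with modulus $1$, and $\|A\|\le1$.

(b) $G$ and $\Psi$ are maximal monotone, and $\Psi$ has modulus $\eta$.

(c) Problem (1.1) has a solution with $\|p^*\|\le D$.

To return to general units, replace $D$ by $LD/\sigma$, a penalty $\rho$ by $\rho L^2/\sigma$, and a dual modulus $\eta$ by $\eta\sigma/L^2$. By Minty's theorem [12], a maximal strongly monotone operator is onto. Hence (1.2) and (1.3) are solvable.

A *method* is a deterministic procedure that is given $A,B,b,G,D,\eta$ and learns about $F$ only through $x$-steps. It may perform any other computation, and it ends by returning a vector $x^{\rm out}$. Its *worst-case error* is the supremum of $\|x^{\rm out}-x^*\|$ over all problems, of all dimensions, that satisfy Assumption A. The *minimax error* of a class of methods is the infimum of their worst-case errors.

Fix $T\ge1$ and bounds $\bar\rho(0),\dots,\bar\rho(T-1)\in[0,\infty]$. We call a method *admissible* if it takes $T$ $x$-steps and the penalty in step $t$ is at most $\bar\rho(t)$. Starting from $h(0)=0$, define

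$$a(t)=1+\eta(1+\eta)h(t),\qquad s(t)=\sqrt{h(t)/a(t)}, \tag{2.1a}$$

$$\rho(t)=\min\Big\{\bar\rho(t),\ \frac{s(t)}{1+\eta s(t)}\Big\}, \tag{2.1b}$$

$$\mu(t)=1-\eta\rho(t),\qquad \nu(t)=1+\eta(\rho(t)+2), \tag{2.1c}$$

$$h(t+1)=h(t)+\frac{4(1+\rho(t))\,a(t)}{\mu(t)^2}. \tag{2.1d}$$

Observe that $\mu(t)>0$ and $\eta s(t)<1$, and that

$$\nu(t)^2-\mu(t)^2=4\eta(1+\eta)(1+\rho(t)). \tag{2.2}$$

Put $\gamma(t)=\rho(t)/\mu(t)$ for $t<T$, and $\gamma(T)=-\eta s(T)^2$.

Our algorithm keeps an estimate $p(t)$ of $p^*$ and an estimate $\xi(t)$ of $Ax^*+\eta p^*$, with $p(0)=\xi(0)=0$. In iteration $t$, write $\rho,\mu,\nu$ for $\rho(t),\mu(t),\nu(t)$, and write $s$ for $s(t+1)$. First take the $x$-step

$$w=\mu p(t)+\rho\,\xi(t),\qquad A^Tw\in F(x(t))+\rho A^TAx(t), \tag{2.3a}$$

and set

$$p'=\big[w-2(1+\rho)Ax(t)+(\rho+2)\xi(t)\big]/\nu. \tag{2.3b}$$

Next find $(z,q,\zeta)$ with

$$B^Tq\in G(z),\qquad \zeta=b-Bz+\eta q,\qquad q-s\zeta=p'-s\xi(t). \tag{2.3c}$$

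This is a $z$-step with penalty $s/(1-\eta s)$ and input $(p'-s\xi(t))/(1-\eta s)$. Finally set

$$(p(t+1),\xi(t+1))=(1-\theta)(p',\xi(t))+\theta(q,\zeta),\qquad \theta=\frac{(\rho+2)/\nu+\gamma(t+1)}{s+\gamma(t+1)}. \tag{2.3d}$$

After $T$ iterations, return

$$x^{\rm out}=\bar x+A^T\big(\xi(T)-\eta p(T)-A\bar x\big),\qquad \bar x=\sum_{t<T}\frac{h(t+1)-h(t)}{h(T)}\,x(t). \tag{2.3e}$$

For the lower bound, all data other than $F$ can be fixed in advance. Let $Z$ be a subspace of $\Re^{4T+4}$ of dimension $2T+2$, and take

$$A=B=I,\qquad b=0,\qquad G^{-1}(p)=\begin{cases}\eta p+Z,&p\in Z^\perp,\\ \varnothing,&\text{otherwise.}\end{cases} \tag{2.4}$$

For $\eta=0$, problem (1.1) is then the variational inequality of $F$ over $Z$. For $\eta>0$, $G$ is the gradient of $\operatorname{dist}(\cdot,Z)^2/(2\eta)$.

**Proposition 1** Under Assumption A, the minimax error of admissible methods is $D/\sqrt{h(T)}$. More precisely:

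(a) The algorithm (2.3a)-(2.3e) is admissible and satisfies $\|x^{\rm out}-x^*\|\le D/\sqrt{h(T)}$.

(b) Given an admissible method and a number $E<D/\sqrt{h(T)}$, there are an affine operator $F$ and a unit vector $e$ such that the problem with data (2.4) satisfies Assumption A and

$$\langle e,x^{\rm out}\rangle=\langle e,p^*\rangle=0,\qquad |\langle e,x^*\rangle|>E.$$

Part (a) is proved in Appendix A and part (b) in Appendix B. The dimension in (b) grows linearly with $T$. The result makes no assertion about fixed dimension, about operators $F$ that split into blocks of bounded size, or about randomized methods.

## 3. Application to Mixed Lagrangian and Augmented Steps

An augmented step may cost much more than a Lagrangian step, so it is natural to count the two separately.

**Proposition 2** Under Assumption A, consider the methods that take at most $N$ Lagrangian steps and at most $K$ augmented steps, where $N+K\ge1$ and the order may be chosen adaptively.

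(a) If $\eta=0$, their minimax error is

$$\frac{D}{2(\sqrt N+K)}.$$

(b) If $\eta>0$ and $\phi=\operatorname{arccosh}(1+2\eta)$, it is

$$\frac{D\sinh\phi}{2\sinh\big(\operatorname{arccosh}[(1+2\eta)^N]+K\phi\big)}.$$

In both cases it is attained by (2.3a)-(2.3e), with the Lagrangian steps taken first.

**Proof:** Let $T=N+K$, with $\bar\rho(t)=0$ for $t<N$ and $\bar\rho(t)=\infty$ afterwards. Proposition 1 (a) gives the upper bound $D/\sqrt{h(T)}$. The last part of Appendix B shows that the lower bound holds whatever order the method chooses. It remains to compute $h(T)$.

If $\bar\rho(t)=0$, then (2.1) gives

$$h(t+1)=(1+2\eta)^2h(t)+4,\qquad a(t+1)=(1+2\eta)^2a(t). \tag{3.1}$$

If $\bar\rho(t)=\infty$, then $\rho(t)/\mu(t)=s(t)$ and $1/\mu(t)=1+\eta s(t)$. Hence $h(t+1)=a(t)(\rho(t)+2)^2/\mu(t)^2$, that is,

$$\sqrt{h(t+1)}=(1+2\eta)\sqrt{h(t)}+2\sqrt{a(t)}. \tag{3.2}$$

For $\eta=0$ we obtain $\sqrt{h(T)}=2\sqrt N+2K$.

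For $\eta>0$, write $\sqrt{a(t)}=\cosh\psi(t)$ with $\psi(t)\ge0$. Since $\sinh\phi=2\sqrt{\eta(1+\eta)}$, we have $\sqrt{h(t)}=2\sinh\psi(t)/\sinh\phi$. Then (3.1) reads $\cosh\psi(t+1)=\cosh\phi\,\cosh\psi(t)$, and (3.2) reads $\psi(t+1)=\psi(t)+\phi$. As $\psi(0)=0$, part (b) follows. Q.E.D.

Thus Lagrangian steps have optimal linear rate $1/(1+2\eta)$, and augmented steps have optimal linear rate $e^{-\phi}=(\sqrt{1+\eta}-\sqrt\eta)^2$.

The recursion also shows that a bounded penalty does not give acceleration. If $\eta=0$ and $\bar\rho(t)=\bar\rho$ for all $t$, induction yields

$$h(T)=4\sum_{t<T}\big(1+\min\{\bar\rho,2t\}\big).$$

Every method with penalties at most $\bar\rho$ therefore has worst-case error at least $D/(2\sqrt{(1+\bar\rho)T})$. This applies to all deterministic inertial, anchored or averaged variants of the alternating direction method with a fixed penalty.

## 4. The Alternating Minimization Algorithm is Optimal

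Tseng's iteration [16], started at $p(0)=0$, is

$$A^Tp(t)\in F(x(t)),\qquad B^Tp(t+1)\in G(z(t)),\qquad p(t+1)=p(t)+c(t)(b-Ax(t)-Bz(t)). \tag{4.1}$$

In our units he assumes $\varepsilon\le c(t)\le2-\varepsilon$. His estimate (A.5) in [16] already implies that the average of the $x(t)$ has error $O(N^{-1/2})$. A small correction to the average gives the best possible constant.

We use the following inequality here and in Appendix A. Let $C=(I-A^TA)^{1/2}$. The matrix $[\,C\ \ A^T\,]$ has orthonormal rows, so

$$\|x+A^T(y-Ax)\|^2=\|C(Cx)+A^Ty\|^2\le\|Cx\|^2+\|y\|^2\qquad\text{for all }x,y. \tag{4.2}$$

**Proposition 3** Let Assumption A hold, let $0<c(t)\le2$, and put $\tilde x(t)=x(t)+\frac12A^T(p(t+1)-p(t))$. Then

$$\Big\|\frac{\sum_{t<N}c(t)\tilde x(t)}{\sum_{t<N}c(t)}-x^*\Big\|\le\frac{D}{\sqrt{2\sum_{t<N}c(t)}}.$$

For $\eta=0$ and $c(t)\equiv2$, this bound equals the minimax error of methods that take $N$ Lagrangian steps.

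**Proof:** Write $c=c(t)$, $x=x(t)$ and $y=b-Bz(t)$, with $y^*=Ax^*$. By (4.1) and monotonicity,

$$\hat p(t+1)-c\hat y=\hat p(t)-cA\hat x,\qquad \langle\hat p(t+1),\hat y\rangle\le0,\qquad \langle\hat p(t),A\hat x\rangle\ge\|\hat x\|^2.$$

Taking squared norms in the equation gives

$$\|\hat p(t)\|^2-\|\hat p(t+1)\|^2\ge2c\Big[\|C\hat x\|^2+\big(1-\tfrac c2\big)\|A\hat x\|^2+\tfrac c2\|\hat y\|^2\Big].$$

By convexity and (4.2), the bracket is at least

$$\big\|\hat x+\tfrac c2A^T(\hat y-A\hat x)\big\|^2=\|\tilde x(t)-x^*\|^2.$$

Sum over $t$ and use convexity again. The last assertion follows from Proposition 2 (a). Q.E.D.

Within Tseng's own range, the choice $c(t)\equiv2-\varepsilon$ is optimal up to the factor $(1-\varepsilon/2)^{-1/2}$.

## 5. Application to Linear Convergence

Suppose, in addition to Assumption A, that $\Pi$ has a known modulus $\delta\in[0,1)$. Tseng [16, Proposition 1 (d)] proved that (4.1) reduces the multiplier error at each step by the factor

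$$\big[(1-\delta^2\varepsilon^2)/(1+\eta^2\varepsilon^2)\big]^{1/2}.$$

Sharper analyses of forward-backward splitting came later; see Chen and Rockafellar [5]. Proposition 2 gives the best possible rate when $\delta=0$. We now determine it to first order for general $\delta$. Let $E(N)$ be the minimax error, over this class of problems, of methods that take at most $N$ Lagrangian steps.

**Proposition 4** Let $\tau=\delta+\eta>0$.

(a) For every $N\ge1$,

$$E(N)\ge\frac{(1-\delta)D}{2\sqrt N}\Big(\frac{1-\delta}{1+\delta+2\eta}\Big)^{N-1}.$$

(b) For all positive integers $i$ and $k$,

$$E(ik^2+1)\le D\big(1+4(k-1)^2\tau\big)^{-i/2}.$$

(c) The lower and upper limits of $E(N)^{1/N}$, as $N\to\infty$, are both $1-2\tau+O(\tau^{4/3})$ as $\tau\to0$.

**Proof:** (a) Put $\eta'=(\delta+\eta)/(1-\delta)$. Consider a problem satisfying Assumption A with operator $F_0$ and data (2.4), with $\eta'$ in place of $\eta$. Associate to it the problem with data (2.4) for $\eta$ itself and

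$$F^{-1}=\delta I+(1-\delta)F_0^{-1}.$$

This is a convex combination of firmly nonexpansive maps, so $F$ is maximal monotone with modulus $1$. Also $\Pi=F^{-1}$ has modulus $\delta$. The new operator $\Pi+\Psi$ is $1-\delta$ times the old one. Hence $p^*$ is unchanged, and the new primal solution is $\delta p^*+(1-\delta)x^*$.

A Lagrangian step for $F$ is computed from one for $F_0$, so any method for the new problem defines a method for the old one. Apply Proposition 1 (b) to that method and look at the component of the error along $e$. This gives $E(N)\ge(1-\delta)D/\sqrt{h(N)}$, where by (3.1)

$$h(N)=4\sum_{t<N}(1+2\eta')^{2t}\le4N(1+2\eta')^{2N-2}.$$

(b) Let $W(u)=(I+2\Psi)^{-1}(u-2\Pi u+2b)$ be one step of (4.1) with $c=2$. Since $\Pi$ is firmly nonexpansive, $W$ is nonexpansive. Given $p$, run Halpern's iteration

$$u_0=p,\qquad u_j=\frac{p+jW(u_{j-1})}{j+1},\qquad g_j=\frac{u_j-W(u_j)}2.$$

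We recall the proof of the known inequality [10, 11, 14]

$$V_j:=\langle g_j,p-u_j\rangle-j\|g_j\|^2\ge0. \tag{5.1}$$

We have

$$u_j-u_{j-1}=\frac{p-u_j}j-2g_{j-1}=\frac{p-u_{j-1}-2jg_{j-1}}{j+1}.$$

Since $(I-W)/2$ is firmly nonexpansive, these two expressions give

$$0\le\langle g_j-g_{j-1},u_j-u_{j-1}\rangle-\|g_j-g_{j-1}\|^2=\frac{V_j}j-\frac{V_{j-1}}{j+1}.$$

As $V_0=0$, (5.1) follows.

Stop at $j=k^2-1$, after $k^2$ evaluations of $W$. Write $u=u_j$, $v=W(u)$, $g=g_j$ and $\pi=\Pi u-\Pi p^*$. Then $g-\pi\in\Psi(v)-\Psi(p^*)$. Also $\langle\pi,\hat u\rangle$ is at least $\|\pi\|^2$ and at least $\delta\|\hat u\|^2$. With $\delta'=(1-1/k)\delta$, we obtain

$$\begin{aligned}\langle g,\hat u\rangle&=\langle\pi,\hat u\rangle+\langle g-\pi,\hat v\rangle+2\langle g-\pi,g\rangle\\
&\ge\tfrac1k\|\pi\|^2+\delta'\|\hat u\|^2+\eta\|\hat v\|^2+2\|g\|^2-2\langle\pi,g\rangle\\
&\ge(2-k)\|g\|^2+\delta'\|\hat u\|^2+\eta\|\hat v\|^2.\end{aligned}$$

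Add (5.1) and put $Q=k^2-k+1$. The result can be written as

$$\|\hat p-2Qg\|^2+4Q\delta'\|\hat u\|^2+4Q\eta\|\hat v\|^2\le\|\hat p\|^2.$$

We now correct $p$ along $g$, in the spirit of Solodov and Svaiter [15], and average:

$$p^+=\frac{p-2Qg+4Q(\delta'u+\eta v)}{1+4Q(\delta'+\eta)}.$$

By convexity, $(1+4Q(\delta'+\eta))\|\hat p^+\|^2\le\|\hat p\|^2$. Moreover $Q(\delta'+\eta)\ge(k-1)^2\tau$. Repeat this cycle $i$ times from $p=0$, and return $x=F^{-1}(A^Tp)$. Assumption A (a) gives $\|\hat x\|\le\|\hat p\|$, which proves (b).

(c) The sequence $E(N)$ is nonincreasing. Use (a), and use (b) with $k=\lceil\tau^{-1/3}\rceil$. Q.E.D.

For $\eta=0$ and small $\delta$, no stepsizes give this rate to the iterates of (4.1). To see this, take $A=I$, $B=0$, $b=0$ and

$$F^{-1}=\begin{pmatrix}\delta&-\sqrt{\delta(1-\delta)}\\ \sqrt{\delta(1-\delta)}&\delta\end{pmatrix},$$

with a nonzero starting multiplier. A step of length $c$ multiplies the squared error by $1-2c\delta+c^2\delta\ge1-\delta$. The rate of (4.1) is thus at best $1-\delta/2+O(\delta^2)$. The method in (b) improves the exponent by a factor tending to four, and by (a) its rate is optimal to first order.

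## 6. Application to Saddle Point Problems

By [1], the lower bound of order $N^{-1/2}$ cannot hold for convex programs. It does hold for convex-concave problems. The proof uses the construction of Appendix B.

**Proposition 5** The minimax errors in Propositions 1 and 2 are unchanged if we require $F=(\nabla_1\Lambda,-\nabla_2\Lambda)$, where $\Lambda$ is a quadratic function, strongly convex in its first argument and strongly concave in its second.

**Proof:** Write the operator of Appendix B as $x\mapsto Mx+f$, and replace it by

$$(x,x')\mapsto(Mx+f,\ M^Tx'),$$

with the data (2.4) in each of the two factors. The new solution is $(x^*,0)$, with multiplier $(p^*,0)$.

Take $\dim Z=\dim Z^\perp=3T+2$, and choose the new basis vectors orthogonal to both halves of every input received so far. The last basis vector is also chosen orthogonal to the first half of the output. The matrix $M$ is lower triangular on the vectors $f_j$ and is the identity on their orthogonal complement. By back substitution, the solution of $(M^T+\rho I)x'=u'$ in step $t$ has no component along the vectors introduced in stage $t$ or later, and it depends only on the earlier stages. So the argument of Appendix B applies unchanged.

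Finally, put $x_\pm=(x\pm x')/\sqrt2$ and $M_\pm=(M\pm M^T)/2$. In these orthonormal coordinates the new operator has the required form, with

$$\Lambda(x_+,x_-)=\tfrac12\langle x_+,M_+x_+\rangle+\langle x_+,M_-x_-\rangle-\tfrac12\langle x_-,M_+x_-\rangle+\tfrac1{\sqrt2}\langle f,x_+-x_-\rangle.$$

Here $M_+-I$ is positive semidefinite. Q.E.D.

## Appendix A:

We prove Proposition 1 (a). Admissibility is clear from (2.1b). Fix a solution with $\|p^*\|\le D$, and let $\xi^*=Ax^*+\eta p^*$. The errors of $p(t),p',q$ are measured from $p^*$, those of $\xi(t),\zeta$ from $\xi^*$, and that of $w$ from $p^*+\rho Ax^*$. Define

$$H_t(\gamma;p,\xi)=a(t)\big(\|p\|^2+2\gamma\langle p,\xi\rangle\big)+h(t)\|\xi\|^2,\qquad U(t)=H_t\big(\gamma(t);\hat p(t),\hat\xi(t)\big).$$

Since $h(0)=\gamma(0)=0$, we have $U(0)\le D^2$. With $C$ as in (4.2), we claim that

$$U(t+1)\le U(t)-(h(t+1)-h(t))\,\|C\hat x(t)\|^2. \tag{A.1}$$

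Fix $t<T$ and use the abbreviations of (2.3). Put

$$\gamma'=(\rho+2)/\nu,\qquad d=h(t)-a(t)\gamma(t)^2.$$

By (2.1b), $0\le\gamma(t)\le s(t)$, so $d\ge0$. From (2.1d) and (2.2),

$$a(t+1)=a(t)\nu^2/\mu^2,\qquad h(t+1)=a(t+1)\gamma'^2+d. \tag{A.2}$$

In particular, $\gamma'\le s$.

*The $x$-step.* By (2.3a), (2.3b) and (A.2),

$$U(t)=\frac{a(t)}{\mu^2}\|\hat w\|^2+d\|\hat\xi(t)\|^2,$$

$$H_{t+1}\big(-\gamma';\hat p',\hat\xi(t)\big)=\frac{a(t)}{\mu^2}\|\hat w-2(1+\rho)A\hat x(t)\|^2+d\|\hat\xi(t)\|^2.$$

Strong monotonicity of $F$ gives $\langle\hat w,A\hat x(t)\rangle\ge\|\hat x(t)\|^2+\rho\|A\hat x(t)\|^2$. Hence

$$\|\hat w-2(1+\rho)A\hat x(t)\|^2\le\|\hat w\|^2-4(1+\rho)\|C\hat x(t)\|^2,$$

and by (2.1d),

$$H_{t+1}\big(-\gamma';\hat p',\hat\xi(t)\big)\le U(t)-(h(t+1)-h(t))\|C\hat x(t)\|^2. \tag{A.3}$$

*The $z$-step.* Write $\gamma^+=\gamma(t+1)$. We first check that $-\gamma'\le\gamma^+\le s$ and $s+\gamma^+>0$, so that $0\le\theta\le1$. For $t+1<T$, this follows from $0\le\gamma^+\le s$ and $s>0$. For $t+1=T$, we have $s+\gamma^+=s(1-\eta s)>0$ and

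$$0\le-\gamma^+=\eta s^2\le\frac1{1+\eta}\le\frac2{1+2\eta}\le\gamma'.$$

For every $\gamma$,

$$H_{t+1}(\gamma;p,\xi)=\frac{a(t+1)}{2s}\Big[(s+\gamma)\|p+s\xi\|^2+(s-\gamma)\|p-s\xi\|^2\Big]. \tag{A.4}$$

Let $X_\pm=\|\hat p'\pm s\hat\xi(t)\|^2$. Because $\Psi$ has modulus $\eta$, we have $\langle\hat q,\hat\zeta\rangle\le0$. With (2.3c), this gives

$$\|\hat q+s\hat\zeta\|^2\le\|\hat q-s\hat\zeta\|^2=X_-.$$

It follows from (2.3c), (2.3d) and convexity that

$$\|\hat p(t+1)-s\hat\xi(t+1)\|^2=X_-,\qquad \|\hat p(t+1)+s\hat\xi(t+1)\|^2\le(1-\theta)X_++\theta X_-.$$

Insert these relations in (A.4) and use $(s+\gamma^+)\theta=\gamma'+\gamma^+$. We find

$$U(t+1)\le\frac{a(t+1)}{2s}\big[(s-\gamma')X_++(s+\gamma')X_-\big]=H_{t+1}\big(-\gamma';\hat p',\hat\xi(t)\big).$$

Together with (A.3), this proves (A.1).

*The output.* The choice of $\gamma(T)$ gives

$$U(T)=(1+\eta h(T))\|\hat p(T)\|^2+h(T)\|\xi(T)-\eta p(T)-Ax^*\|^2.$$

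Summing (A.1) and using convexity, we obtain

$$h(T)\Big(\|\xi(T)-\eta p(T)-Ax^*\|^2+\|C(\bar x-x^*)\|^2\Big)\le D^2.$$

By (4.2), the expression in parentheses is at least $\|x^{\rm out}-x^*\|^2$. Q.E.D.

## Appendix B:

We prove Proposition 1 (b), and then the lower bound needed in Proposition 2. For the data (2.4) and a single-valued $F$, problem (1.1) reads

$$p^*=F(x^*),\qquad p^*\in Z^\perp,\qquad x^*+\eta p^*\in Z, \tag{B.1}$$

with $z^*=-x^*$. An $x$-step solves $F(x)+\rho x=u$.

*Chains.* A chain consists of a number $\alpha_1$ and finitely many cells. Cell $j$ has a vector $f_j$, a gain $g_j>0$ and a link $\ell_j\in[0,1]$, and the $f_j$ are orthonormal. Given $x$, define the incoming signal $\alpha_j$ and the outgoing signal $\beta_j$ of each cell by

$$\beta_j=\alpha_j+g_j\langle x,f_j\rangle,\qquad \alpha_{j+1}=\ell_j\beta_j,$$

and put

$$F(x)=x+\sum_jg_j(\alpha_j+\beta_j)f_j. \tag{B.2}$$

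This operator is affine, and its linear part is obtained by setting $\alpha_1=0$. For that linear part,

$$\langle F(x)-x,x\rangle=\sum_j(\beta_j^2-\alpha_j^2)\ge0,$$

because $\alpha_{j+1}^2\le\beta_j^2$. So every chain defines a maximal monotone operator with modulus $1$.

We build the chain in $T$ stages, one for each $x$-step. Stage $t$ will stop the signal generated by step $t$, while passing on the signal generated by the solution.

*The plan.* Run (2.1) from a small value $h(0)>0$ instead of $0$. Since $h(T)$ is continuous in $h(0)$, we may assume $D/\sqrt{h(T)}>E$. From now on, all parameters refer to this perturbed recursion.

Call stage $t$ *single* if $\rho(t)=\bar\rho(t)$, and *double* otherwise. With $\rho,\mu,\nu$ evaluated at $t$, define

$$(m(t),\kappa(t))=\begin{cases}\Big(\dfrac{\nu^2}{\mu^2},\ \dfrac{4(1+\rho)}{\mu^2}\Big)&\text{for a single stage,}\\[3mm] \Big(\dfrac{(\rho+2)\nu}{\rho\mu},\ \dfrac{2(\rho+2)}{\mu}\Big)&\text{for a double stage.}\end{cases} \tag{B.3}$$

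In a double stage $\rho>0$, because $h(t)>0$. In both cases,

$$h(t+1)=m(t)h(t)+\kappa(t). \tag{B.4}$$

For a single stage this follows from (2.1d) and (2.2). For a double stage, we have $h(t)=a(t)\rho^2/\mu^2$ and $h(t+1)=a(t)(\rho+2)^2/\mu^2$. Then (2.1a) becomes $a(t)[1-\eta\rho(\rho+2)]=\mu^2$, and so

$$h(t+1)-m(t)h(t)=\frac{a(t)(\rho+2)}{\mu^3}\big[2-2\eta\rho(\rho+2)\big]=\kappa(t).$$

Define positive amplitudes backward by

$$\omega(T)=D/\sqrt{h(T)},\qquad \omega(t)^2=m(t)\,\omega(t+1)^2.$$

By (B.4),

$$\sum_{t<T}\kappa(t)\omega(t+1)^2=h(T)\omega(T)^2-h(0)\omega(0)^2\le D^2. \tag{B.5}$$

We take $\alpha_1=\omega(0)$.

*Answering the method.* Suppose that step $t$ has input $u(t)$ and penalty $\varrho\le\bar\rho(t)$. Choose unit vectors $v(t)\in Z^\perp$ and $e(t)\in Z$, orthogonal to $u(0),\dots,u(t)$ and to all the earlier $v(i)$ and $e(i)$. This imposes at most $2t+1$ linear conditions in each subspace, so it is possible.

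If the stage is single, put $\tilde\mu=1-\eta\varrho$ and $\tilde\nu=1+\eta(\varrho+2)$, and append one cell with

$$f=v(t),\qquad g=\sqrt{1+\varrho},\qquad \ell=\frac{\mu(t)/\nu(t)}{\tilde\mu/\tilde\nu}.$$

Here $0<\ell\le1$, because $\varrho\le\rho(t)$.

If the stage is double, append two cells, both with gain $g=\sqrt{1+\rho(t)}$. The first has link $0$ and the second has link $1$. To choose their vectors $f,f'$, write $\omega=\omega(t)$ and $\omega'=\omega(t+1)$. By (B.3), the two nonzero vectors $(\omega\rho,\ \omega'(\rho+2))$ and $(-\omega\mu,\ \omega'\nu)$ of $\Re^2$ are orthogonal. Hence there is an orthonormal basis $f,f'$ of the plane spanned by $v(t)$ and $e(t)$ such that

$$\omega\rho f+\omega'(\rho+2)f'\in Z^\perp,\qquad -\omega\mu f+\omega'\nu f'\in Z. \tag{B.6}$$

Return the solution $x$ of $F(x)+\varrho x=u(t)$ for the chain built so far. We must check that cells appended later do not invalidate this answer. For a cell $j$ of stage $t$, we have $\langle u(t),f_j\rangle=0$. The $f_j$-component of the equation, multiplied by $g_j$, is therefore

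$$(1+\varrho+g_j^2)\beta_j=(1+\varrho-g_j^2)\alpha_j.$$

In a single stage, $g_j^2=1+\varrho$. In the second cell of a double stage, $\alpha_j=0$. In either case the signal leaving stage $t$ is zero.

Every later cell vector is orthogonal to $u(t)$ and to the existing cell vectors, so by (B.2) it is orthogonal to $x$. All later signals at $x$ thus vanish, and $F(x)$ does not change. Every answer is therefore correct for the final operator.

When the method returns $x^{\rm out}$, choose a unit vector $e\in Z$ orthogonal to $x^{\rm out}$, to all the $u(t)$ and to all the $e(t)$. There are at most $2T+1$ conditions. Append a last cell with vector $e$ and gain $1$; its link plays no role. This completes the definition of $F$.

*The solution.* We construct $x^*$ in the span of the cell vectors, stage by stage, so that the signal entering stage $t$ is $\omega(t)$. Let $x_t$ and $p_t$ denote the components of $x^*$ and $p^*=F(x^*)$ belonging to stage $t$.

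In a single stage, take

$$x_t=-\frac{2\eta g\,\omega(t)}{\tilde\nu}\,v(t).$$

The outgoing signal is $\omega(t)\tilde\mu/\tilde\nu$, which the link turns into $\omega(t+1)$. Since $\tilde\mu+\tilde\nu=2+2\eta$, formula (B.2) gives $p_t=(2g\,\omega(t)/\tilde\nu)\,v(t)$. Thus $p_t\in Z^\perp$ and $x_t+\eta p_t=0$. The function $(1+\varrho)/\tilde\nu^2$ increases with $\varrho$ as long as $\eta\varrho<1$. Consequently

$$\|p_t\|^2\le\frac{4(1+\rho(t))}{\nu(t)^2}\,\omega(t)^2=\kappa(t)\omega(t+1)^2.$$

In a double stage, take $x_t=(-\omega f+\omega'f')/g$. The two outgoing signals are $0$ and $\omega'$, and (B.2) gives

$$p_t=\frac{\omega\rho f+\omega'(\rho+2)f'}{g},\qquad x_t+\eta p_t=\frac{-\omega\mu f+\omega'\nu f'}{g}.$$

By (B.6), these vectors lie in $Z^\perp$ and $Z$ respectively. Using $\rho\nu+(\rho+2)\mu=2(1+\rho)$, we get

$$\|p_t\|^2=\frac{m(t)\rho^2+(\rho+2)^2}{1+\rho}\,\omega'^2=\kappa(t)\omega(t+1)^2.$$

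In the last cell, take the component of $x^*$ to be $-\omega(T)e\in Z$. The outgoing signal is zero, and so is the corresponding component of $p^*$.

We have shown that (B.1) holds. By (B.5), $\|p^*\|\le D$. Finally, $\langle e,x^{\rm out}\rangle=\langle e,p^*\rangle=0$ and $|\langle e,x^*\rangle|=\omega(T)>E$. This proves Proposition 1 (b).

*Adaptive order.* Consider a method as in Proposition 2. Adding idle steps, we may suppose that it takes exactly $N$ Lagrangian and $K$ augmented steps. Make the plan for the order in which the Lagrangian steps come first. It consists of $N$ single stages with $\rho=0$ and $(m,\kappa)=((1+2\eta)^2,4)$, followed by $K$ double stages.

Answer each Lagrangian step by a single stage, and each augmented step by the next unused double stage. Keep the planned $\omega(0)$, and define the later amplitudes by dividing $\omega^2$ by the factor $m$ of the stage just used. The construction of a stage needs only its own parameters and its incoming amplitude, so everything above remains valid. The final amplitude $\omega(T)$ is unchanged, because the product of the factors $m$ does not depend on their order.

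It remains to bound $\|p^*\|^2$, which is at most $\sum\kappa(t)\omega(t+1)^2$ taken in the actual order. Suppose that a double stage with parameters $(m,\kappa)$ is followed directly by a single stage, and let $\omega$ be the amplitude leaving the pair. The pair contributes $(\kappa(1+2\eta)^2+4)\omega^2$ to the sum. Exchanging the two stages leaves all other terms unchanged, and replaces this contribution by $(4m+\kappa)\omega^2$. By (B.3), the increase is

$$4\big(m-1-\eta(1+\eta)\kappa\big)\omega^2=\frac{8\nu}{\rho}\,\omega^2>0.$$

The sum is therefore largest in the planned order, where (B.5) bounds it by $D^2$. Q.E.D.

## References

[1] Beck, A. and Teboulle, M., "A Fast Dual Proximal Gradient Algorithm for Convex Minimization and Applications," *Operations Research Letters*, 42 (2014), 1-6.

[2] Briceño-Arias, L., Roldán, F. and Taylor, A., "Douglas–Rachford Algorithm with Relaxed Resolvents," arXiv:2611.21377 (2026).

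[3] Chambolle, A. and Pock, T., "A First-Order Primal-Dual Algorithm for Convex Problems with Applications to Imaging," *J. Mathematical Imaging and Vision*, 40 (2011), 120-145.

[4] Chari, G. M., Jang, U., Ryu, E. K. and Açıkmeşe, B., "Optimal Acceleration for Proximal Minimization of the Sum of Convex and Strongly Convex Functions," preprint (2026).

[5] Chen, G. H.-G. and Rockafellar, R. T., "Convergence Rates in Forward-Backward Splitting," *SIAM J. Optimization*, 7 (1997), 421-444.

[6] Davis, D. and Yin, W., "A Three-Operator Splitting Scheme and its Optimization Applications," *Set-Valued and Variational Analysis*, 25 (2017), 829-858.

[7] Gabay, D., "Applications of the Method of Multipliers to Variational Inequalities," in *Augmented Lagrangian Methods* (M. Fortin, R. Glowinski, eds.), North-Holland, Amsterdam (1983), 299-331.

[8] Goldstein, T., O'Donoghue, B., Setzer, S. and Baraniuk, R., "Fast Alternating Direction Optimization Methods," *SIAM J. Imaging Sciences*, 7 (2014), 1588-1623.

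[9] Han, S. P. and Lou, G., "A Parallel Algorithm for a Class of Convex Programs," *SIAM J. Control & Optimization*, 26 (1988), 345-355.

[10] Kim, D., "Accelerated Proximal Point Method for Maximally Monotone Operators," *Mathematical Programming*, 190 (2021), 57-87.

[11] Lieder, F., "On the Convergence Rate of the Halpern-Iteration," *Optimization Letters*, 15 (2021), 405-418.

[12] Minty, G. J., "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Math. J.*, 29 (1962), 341-346.

[13] Nemirovsky, A. S., "Information-Based Complexity of Linear Operator Equations," *J. Complexity*, 8 (1992), 153-175.

[14] Park, J. and Ryu, E. K., "Exact Optimal Accelerated Complexity for Fixed-Point Iterations," *Proceedings of the 39th International Conference on Machine Learning* (2022).

[15] Solodov, M. V. and Svaiter, B. F., "A Hybrid Projection-Proximal Point Algorithm," *J. Convex Analysis*, 6 (1999), 59-70.

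[16] Tseng, P., "Applications of a Splitting Algorithm to Decomposition in Convex Programming and Variational Inequalities," Report LIDS-P-1836, M.I.T. (1988); *SIAM J. Control & Optimization*, 29 (1991), 119-138. Numbered items are cited from the report.

[17] Zamani, M., Abbaszadehpeivasti, H. and de Klerk, E., "The Exact Worst-Case Convergence Rate of the Alternating Direction Method of Multipliers," arXiv:2206.09865 (2022).
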